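# The Hodges–Lehmann unimodality theorem for samples of every size

Claude

*Autonomous unpublished manuscript*

**The difference of two independent observations from one unimodal distribution is unimodal. Here, this theorem is extended to any number of observations, without symmetry or moment conditions. When independent, identically distributed unimodal errors are added to $n$ location parameters, every translation-invariant Schur-convex statistic, such as the sample variance, increases stochastically as the gaps between the parameters widen. This property, required for all $n$, characterizes unimodality. The same property for all statistics that increase with the spacings, a class containing the usual robust scale estimators, characterizes log-concavity. It is also proven that, for every unimodal parent, the $U$-statistic kernel of every central moment has a unimodal distribution with mode zero.**

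unimodality | Bickel–Lehmann spread | majorization | spacings | $U$-statistics

Unimodality is easily destroyed. In 1953, Chung (1) showed that it can be lost when independent variables are added, and in 1956 Ibragimov (2) proved that only log-concave distributions always preserve it under convolution. An exception was found by Hodges and Lehmann in 1954 (3). If $X_1$ and $X_2$ are independent with the same unimodal distribution, however skewed or heavy-tailed, then $X_1-X_2$ is unimodal (see (4, 5) for other proofs). Equivalently, the distance between the observations $\theta_1+X_1$ and $\theta_2+X_2$ grows stochastically with $|\theta_1-\theta_2|$.

Whether the dispersion of $n$ observations likewise grows when their centers move apart is the question behind the power of tests of homogeneity. For $n\ge3$, the answers known to me assume more than unimodality. For symmetric errors, Anderson's theorem (6) covers even convex statistics when the vector of centers is multiplied by a growing constant. The theorems of Mudholkar (7), Marshall and Olkin (8), and Eaton and Perlman (9) allow skewness, but for independent errors they require log-concavity. So does the unbiasedness theorem of Cohen and Sackrowitz for exponential families (10). At the population level, the spread order of Bickel and Lehmann (11) is always preserved by an added error only if that error is log-concave (12, 13). These results leave out the lognormal and Pareto distributions, and the gamma and Weibull distributions with shape below one.

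The same gap appears in the robust estimation of moments. In 2023, Lee (14) proposed applying robust location estimators to the distribution of the $k$th central moment kernel. For $k=2$, he derived the shape of this distribution from the Hodges–Lehmann theorem. For $k\ge3$, he argued qualitatively that it is "unimodal-like," and a later treatment (15) stops at "nearly unimodal." Lee also asked when all weighted averages of a kernel distribution move in the same direction as a parameter changes, a property he called congruence.

Throughout, a distribution is *unimodal* with mode $M$ if its distribution function is convex on $(-\infty,M)$ and concave on $(M,\infty)$. An atom at $M$ is allowed. The spacings of $z\in\mathbb R^n$, $n\geq2$, are $d_i(z)=z_{(i+1)}-z_{(i)}$, where $z_{(1)}\le\dots\le z_{(n)}$. For a density $f$, put

$$g(z)=\int_{\mathbb R}\prod_{i=1}^n f(x+z_i)\,dx. \qquad [1]$$

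This function depends only on the spacings of $z$, and the spacings of a sample from $f$ have joint density $n!\,g(0,d_1,d_1+d_2,\dots)$. The following theorem reduces to that of Hodges and Lehmann when $n=2$. Its proof uses the familiar decomposition of a density into level sets (6).

**Theorem 0.1.** *If $f$ is a unimodal density, then $g$ is nonincreasing in each spacing.*

*Proof.* Choose a version of $f$ whose level sets $I(s)=\{f>s\}$, $s>0$, are intervals. They are bounded and nested. Take $z_1\le\dots\le z_n$. By Tonelli's theorem,

$$g(z)=\int_{(0,\infty)^n}\Big|\bigcap_{i=1}^n\big(I(s_i)-z_i\big)\Big|\,ds_1\cdots ds_n .$$

The integrand vanishes if some $I(s_i)$ is empty. Otherwise, let $a_i\le b_i$ be the endpoints of $I(s_i)$. The integrand is then the positive part of

$$\min_{i,j}\ \{b_i-a_j-(z_i-z_j)\}.$$

One of $I(s_i)$ and $I(s_j)$ contains the other, so $b_i-a_j\ge\min(b_i-a_i,\ b_j-a_j)$. Hence each term with $i<j$ is at least as large as a diagonal term and can be dropped. Each term with $i\ge j$ is nonincreasing in every spacing. □

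The purpose of this paper is to turn this observation into comparison theorems for whole classes of statistics, and to find exactly the error distributions for which they hold (Table 1). The unimodality of all central moment kernel distributions follows as well.

> **Significance Statement**
>
> Measurements of quantities that are further apart ought to look more dispersed. Existing guarantees of this kind need symmetric or log-concave errors. This article shows that, for independent errors with a common distribution, unimodality is the exact requirement when dispersion is measured by the variance, the range, and their convex relatives. Log-concavity is the exact requirement when all spacing-based measures, including robust ones, are admitted. The same structure explains why the kernels used to estimate central moments have unimodal distributions.

## Background and Main Results

### A. Two orders and a convolution theorem

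For $x\in\mathbb R^n$ and $1\le j\le n-1$, let

$$L_j(x)=\sum_{i=1}^j(\bar x-x_{(i)})=\sum_{i=1}^{n-1}\frac{\min(i,j)\,(n-\max(i,j))}{n}\,d_i(x). \qquad [2]$$

Write $x\le_s y$ if $d(x)\le d(y)$ coordinatewise. This is the Bickel–Lehmann spread order between the two empirical distributions. Write $x\le_m y$ if $L(x)\le L(y)$ coordinatewise. This says that the centered $y$ majorizes the centered $x$. By [2], $x\le_s y$ implies $x\le_m y$.

*Definition* A.1. A Borel function $T:\mathbb R^n\to\mathbb R$ is a *spread statistic* if it is nondecreasing for $\le_s$. It is a *Schur statistic* if it is nondecreasing for $\le_m$, that is, if it is translation invariant and Schur-convex.

Every convex function invariant under translations and permutations is a Schur statistic. Examples are the sample variance, the range, Gini's mean difference, the largest residual, and $\sum|x_i-\bar x|^p$ for $p\ge1$. Every Schur statistic is a spread statistic. Further spread statistics are the quasi-ranges $x_{(j)}-x_{(i)}$, $i<j$, the median absolute deviation, the Rousseeuw–Croux estimators (16), and both trimmed standard deviations of (11).

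Let $H=\{z\in\mathbb R^n:\sum z_i=0\}$. Normalize Lebesgue measure on $H$ so that $g$ in [1] is the density of the residual vector $(X_i-\bar X)_{i\le n}$ of a sample from $f$.

Marshall and Olkin (8) proved that a convolution of two Schur-concave functions is Schur-concave. The next theorem uses their device of pairing a point with its transposition, but asks less of one factor.

**Theorem A.1.** *Let $A,B:H\to[0,\infty]$ be Borel functions, with $A$ nonincreasing for $\le_s$ and $B$ nonincreasing for $\le_m$. Then*

$$\Phi(\theta)=\int_H A(z)B(\theta-z)\,dz$$

*is nonincreasing for $\le_s$ on $H$.*

*Proof.* Replace $A$ by $\min(A,K)$ and $B$ by $\min(B,K)\mathbf 1\{z_{(n)}-z_{(1)}\le K\}$. Both keep their monotonicity. By monotone convergence, it therefore suffices to treat bounded $A$ and integrable $B$.

Write $A=a\circ d$, where $a$ is nonincreasing on $[0,\infty)^{n-1}$. Let $\rho$ be a smooth probability density supported in $[0,1]^{n-1}$, and put $a_\delta(v)=\int a(v+\delta h)\rho(h)\,dh$. Each $a_\delta$ is nonincreasing and smooth, with bounded derivatives, and $a_\delta\to a$ almost everywhere as $\delta\downarrow0$. By dominated convergence, $a$ may be assumed to have these properties. Then $A$ is Lipschitz, and it is smooth wherever the coordinates of $z$ are distinct.

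At such a point, for $\eta\in H$,

$$-\partial_\eta A(z)=\sum_{i>j}w_{ij}(z)\operatorname{sgn}(z_i-z_j)(\eta_i-\eta_j).$$

Here $w_{ij}(z)=-\partial_r a(d(z))\ge0$ if $\{z_i,z_j\}=\{z_{(r)},z_{(r+1)}\}$, and $w_{ij}(z)=0$ if $z_i,z_j$ are not adjacent in rank. Let $z^{ij}$ be $z$ with coordinates $i$ and $j$ exchanged, so that $w_{ij}(z^{ij})=w_{ij}(z)$. Differentiate $\Phi(\theta)=\int A(\theta-y)B(y)\,dy$ under the integral sign, and pair $z$ with $z^{ij}$. This gives

$$-\partial_\eta\Phi(\theta)=\sum_{i>j}(\eta_i-\eta_j)\int_{z_i>z_j}w_{ij}(z)\big[B(\theta-z)-B(\theta-z^{ij})\big]\,dz. \qquad [3]$$

Suppose that $\theta$ and $\eta$ both have nondecreasing coordinates. Let $i>j$ and $z_i>z_j$. The vectors $\theta-z$ and $\theta-z^{ij}$ agree outside $\{i,j\}$ and have the same sum on $\{i,j\}$. The differences between their $i$th and $j$th coordinates are, respectively,

$$(\theta_i-\theta_j)-(z_i-z_j)\qquad\text{and}\qquad(\theta_i-\theta_j)+(z_i-z_j).$$

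The first is no larger in absolute value. Thus $\theta-z$ is a convex combination of $\theta-z^{ij}$ and its transposition, and $\theta-z\le_m\theta-z^{ij}$. Every term of [3] is therefore nonnegative.

Finally, let $\theta\le_s\theta'$. Since $\Phi$ is permutation invariant, both vectors may be sorted. Then $\eta=\theta'-\theta$ has nondecreasing coordinates, and so does $\theta+t\eta$ for $0\le t\le1$. Hence $\Phi$ is nonincreasing along this segment. □

### B. Unimodal errors

From now on, $X=(X_1,\dots,X_n)$ has independent coordinates with distribution $F$, and $S(y)=\sum(y_i-\bar y)^2$. A distribution is called *log-concave* if it has a log-concave density or is a point mass. Three standard facts will be used.

1. $F$ is unimodal with mode $M$ if and only if it is the law of $M+UZ$, with $U$ uniform on $(0,1)$ and independent of $Z$ (Khintchine's theorem; see (4)). Replacing $Z$ by $Z+\epsilon\mathbf 1\{Z=0\}$ shows that every unimodal distribution is a weak limit of unimodal distributions with densities.
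2. The unimodal distributions, those with mode zero, and the log-concave distributions each form a class closed under weak convergence (4).
3. For random vectors, write $V\le_{st}V'$ if $P(V\in D)\ge P(V'\in D)$ for every Borel set $D$ with nonincreasing indicator. This relation is preserved under weak convergence, and it is equivalent to the existence of a coupling with $V\le V'$ (17).

**Theorem B.1.** *For any distribution $F$ on the real line, the following are equivalent.*

*(i) $F$ is unimodal.*

*(ii) For every $n$, every Schur statistic $T$, and all $\theta\le_s\theta'$,*
$$T(X+\theta)\le_{st}T(X+\theta').$$

*(iii) For every $n$ and every $\theta\in\{0,1\}^n$, the sample variance of $X+t\theta$ is stochastically nondecreasing in $t\ge0$.*

*If $F$ has a density, they are also equivalent to:*

*(iv) For every $n$, the spacings of $X$ have a joint density that is nonincreasing in each argument.*

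*Proof.* Suppose first that $F$ has a density. Theorem 0.1 gives (i) ⇒ (iv). Under (iv), the residual vector has a density $g$ that is nonincreasing for $\le_s$. So is $A(z)=g(-z)$, because negation only reverses the list of spacings. Let $D\subset\mathbb R^{n-1}$ be a Borel set with nonincreasing indicator, and put $B=\mathbf 1_D\circ L$. The shifts may be centered, and for $\theta\in H$,

$$P\big(L(X+\theta)\in D\big)=\int_H g(-z)B(\theta-z)\,dz.$$

Theorem A.1 now gives

$$L(X+\theta)\le_{st}L(X+\theta')\qquad\text{whenever }\theta\le_s\theta'. \qquad [4]$$

Since $L$ is continuous, facts 1 and 3 extend [4] to every unimodal $F$. A Schur statistic is a nondecreasing function of $L$, so the coupling in fact 3 yields (ii). Thus each of (i) and (iv) implies (ii), and (iii) is a special case of (ii).

It remains to prove (iii) ⇒ (i). Let $\varphi_s$ be the centered normal density with variance $s>0$, and let $f_s(x)=E\varphi_s(x-X_1)$. Completing the square gives $\int\prod_i\varphi_s(x-y_i)\,dx=c_{n,s}e^{-S(y)/(2s)}$ with $c_{n,s}>0$. Taking expectations at $y=X+\theta$,

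$$\int\prod_{i=1}^n f_s(x-\theta_i)\,dx=c_{n,s}\,E\,e^{-S(X+\theta)/(2s)}. \qquad [5]$$

By (iii), for all integers $a,b\ge1$, the function

$$J_{a,b}(t)=\int f_s(x)^a f_s(x-t)^b\,dx$$

is nonincreasing on $[0,\infty)$. Since $J_{a,b}(-t)=J_{b,a}(t)$, it is nondecreasing on $(-\infty,0]$.

The density $f_s$ is real analytic and vanishes at infinity, so it attains its maximum $m$ on a finite set $\mathcal M$. The function

$$\lim_{a\to\infty}J_{a,a}(t)^{1/a}=\max_x f_s(x)f_s(x-t)$$

is nonincreasing for $t\ge0$. It equals $m^2$ exactly when $t$ is a difference of two points of $\mathcal M$. If two points of $\mathcal M$ were a distance $\delta>0$ apart, every $t\in[0,\delta]$ would be such a difference, which is impossible for a finite set. So $\mathcal M$ is a single point $M$.

The probability densities $f_s^a/\int f_s^a$ therefore converge weakly to the point mass at $M$, and

$$\frac{J_{a,1}(t)}{\int f_s^a}\longrightarrow f_s(M-t).$$

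The limit inherits the monotonicity of $J_{a,1}$ on each half-line, so $f_s$ is unimodal. Letting $s\downarrow0$ and using fact 2 proves (i). □

By [4] and fact 3, the two experiments can be coupled so that the residuals of the second majorize those of the first with probability one. All Schur statistics are then ordered at once.

The next theorem shows that, near any vector of distinct centers, the spread order cannot be weakened.

**Theorem B.2.** *Let $\theta_1<\dots<\theta_n$ and $\max_i|\theta_i'-\theta_i|<\frac12\min_i d_i(\theta)$. Then $S(X+\theta)\le_{st}S(X+\theta')$ holds for every unimodal $F$ if and only if $\theta\le_s\theta'$.*

*Proof.* Sufficiency is part of Theorem B.1. For necessity, put $r=\max_i|\theta_i'-\theta_i|$ and $\delta=\min_i d_i(\theta)$, and note that $\theta'$ is also increasing. Suppose that $d_j(\theta')<d_j(\theta)$ for some $j$. Choose $\epsilon>0$ with

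$$2\epsilon<\min\{d_j(\theta)-d_j(\theta'),\ \delta-2r\}.$$

Let $I=[\theta_1'-\epsilon,\theta_n'+\epsilon]$ and $I_0=[\theta_j'-\epsilon,\theta_{j+1}'+\epsilon]$. Define $g$ by [1] for the unimodal density $f=c(\mathbf 1_I+K\mathbf 1_{I_0})$, where $c$ is the normalizing constant. Integration over $|x|\le\epsilon$ gives $g(\theta')\ge2\epsilon c^n(1+K)^2$.

If all the points $x+\theta_i$ lie in $I$, then $|x|\le r+\epsilon$. In that case only those with $i=j$ or $i=j+1$ can lie in $I_0$. They cannot both do so, because $|I_0|<d_j(\theta)$. Hence $g(\theta)\le2(r+\epsilon)c^n(1+K)$, and $g(\theta')>g(\theta)$ for large $K$.

Give the errors the density $f(-x)$. The residual vector of $X+\theta$ then has the continuous density $y\mapsto g(\theta-y)$, and likewise for $\theta'$. Comparing the two at $y=0$ shows that $P(S(X+\theta')\le v)>P(S(X+\theta)\le v)$ for small $v>0$. □

### C. Robust measures of spread

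Robust scale estimators are usually spread statistics without being Schur statistics. For them, Theorem A.1 can be applied with the roles of the density and the statistic exchanged.

Parts of the next theorem have precedents. For normal errors, (ii) follows from the comparison theorem for gaps between Brownian particles (18, Corollary 3.11). The analog of (ii) for shifts drawn independently from two spread-ordered distributions follows from Lewis and Thompson (12). The necessity of log-concavity in (iii) is in essence due to Droste and Wefelmeyer (13), and (i) ⇒ (iv) is due to Marshall and Olkin (8). The main new assertion is (ii) for fixed shifts and arbitrary log-concave errors.

**Theorem C.1.** *For any distribution $F$ on the real line, the following are equivalent.*

*(i) $F$ is log-concave.*

*(ii) For every $n$, every spread statistic $T$, and all $\theta\le_s\theta'$, one has $T(X+\theta)\le_{st}T(X+\theta')$.*

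*(iii) For every $n$ and $\theta\in\mathbb R^n$, each quasi-range of $X+t\theta$ is stochastically nondecreasing in $t\ge0$.*

*(iv) For every $n$, every Schur statistic $T$, and all $\theta\le_m\theta'$, one has $T(X+\theta)\le_{st}T(X+\theta')$.*

*Proof.* All four statements hold for a point mass. If $F$ has a log-concave density $f$, then $\prod f(x_i)$ is permutation invariant and log-concave, hence Schur-concave. By [1], $B(z)=g(-z)$ is nonincreasing for $\le_m$ on $H$. For a spread statistic $T$, the function $A=\mathbf 1\{T\le c\}$ is nonincreasing for $\le_s$, and

$$P(T(X+\theta)\le c)=\int_H A(z)B(\theta-z)\,dz,\qquad\theta\in H.$$

Theorem A.1 gives (ii), which contains (iii). The theorem of (8) states that $P(X\in C+\theta)$ is Schur-concave in $\theta$ whenever the density of $X$ and the indicator of $C$ are Schur-concave. Taking $C=\{T\le c\}$ for a Schur statistic $T$, and replacing $\theta$ by $-\theta$, gives (iv).

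Assume (iii). Draw the $\theta_i$ independently from the standard normal distribution, and put $t=\sqrt s$. Then $X+t\theta$ is a sample from the smooth positive density $f_s$ of Subsection B. Let $F_s$ and $Q_s$ be its distribution and quantile functions. Sample quantiles are consistent, so (iii) implies that $Q_s(q)-Q_s(p)$ is nondecreasing in $s$ for $0<p<q<1$. The heat equation $\partial_sF_s=\frac12f_s'$ gives

$$\partial_sQ_s(p)=-\tfrac12(\log f_s)'(Q_s(p)).$$

Hence $(\log f_s)'$ is nonincreasing. Letting $s\downarrow0$ proves (i).

Assume (iv). It contains condition (iii) of Theorem B.1, so, by the proof of that theorem, $f_s$ has a unique maximizer $M$. For real $\alpha,\beta$ and $\gamma=(\alpha+\beta)/2$, one has $(\gamma,\gamma,0,\dots,0)\le_m(\alpha,\beta,0,\dots,0)$. Apply [5] to both vectors, divide by $\int f_s^{n-2}$, and let $n\to\infty$. The result is

$$f_s(M-\gamma)^2\ge f_s(M-\alpha)f_s(M-\beta).$$

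Since $f_s$ is continuous and positive, it is log-concave. Letting $s\downarrow0$ again proves (i). □

**Table 1. Error distributions for which a class of statistics is stochastically monotone at every sample size**

| Statistics | Order on the centers | Exact class of errors |
|---|---|---|
| All Schur statistics | $\le_s$ | Unimodal (Theorem B.1) |
| All spread statistics | $\le_s$ | Log-concave (Theorem C.1) |
| All Schur statistics | $\le_m$ | Log-concave (Theorem C.1) |
| All spread statistics | $\le_m$ | None |

For the last row, note that $t(0,1,2)\le_m t(0,0,3)$. As $t\to\infty$, the first spacing diverges under the former centers and tends to $|X_1-X_2|$ under the latter.

### D. Central moment kernel distributions

Olshen and Savage (19) related unimodality along rays to the distributions of homogeneous functions. Combined with Theorem 0.1, their viewpoint gives a threshold on the degree of a statistic.

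**Theorem D.1.** *Let $T:\mathbb R^n\to\mathbb R$ be continuous, and suppose that for some $p>0$,*

$$T(\lambda x_1+c,\dots,\lambda x_n+c)=\lambda^pT(x)\qquad(\lambda>0,\ c\in\mathbb R).$$

*(a) If $F$ is unimodal, then $W=\operatorname{sgn}(T(X))\,|T(X)|^{(n-1)/p}$ is unimodal with mode zero.*

*(b) If $F$ is unimodal and $p\ge n-1$, then $T(X)$ is unimodal with mode zero.*

*(c) If $p<n-1$ and $T$ is positive at every nonconstant vector, then $T(X)$ fails to be unimodal for some unimodal $F$.*

*Proof.* (a) By facts 1 and 2, it suffices to treat $F$ with a density. Write the residual vector as $R\Omega$, where $R>0$ and $\Omega$ is a unit vector of $H$. By Theorem 0.1, $g(r\omega)$ is nonincreasing in $r>0$. Given $\Omega=\omega$, the density of $R$ is proportional to $r^{n-2}g(r\omega)$. The conditional density of $R^{n-1}$ is thus proportional to $g(v^{1/(n-1)}\omega)$, which is nonincreasing in $v$. Now

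$$W=R^{n-1}\operatorname{sgn}(T(\Omega))\,|T(\Omega)|^{(n-1)/p}.$$

So the law of $W$ is a mixture of unimodal laws with mode zero, and is itself such a law.

(b) For $y>0$, $P(T(X)\le y)=P(W\le y^{(n-1)/p})$. This is a nondecreasing concave function of a concave function of $y$, and so is concave. Applying the same argument to $-T$ handles the negative half-line.

(c) Let $F_q$ put mass $1-q$ at zero and spread mass $q$ uniformly on $[0,1]$. For $q<1$, $T(X)$ has an atom at zero. If it is unimodal, its mode must be zero, and its distribution function is concave on $[0,\infty)$. Suppose this holds for all $q<1$. Letting $q\uparrow1$, the distribution function $G$ of $T(X)$ under the uniform parent is concave there too. Hence $G(y)\ge yG(1)$ for $0<y\le1$, where $G(1)>0$.

On the other hand, $T(z)\ge c_0\|z\|^p$ on $H$ for some $c_0>0$, and $g\le1$ for the uniform parent. Therefore $G(y)=O(y^{(n-1)/p})=o(y)$, a contradiction. □

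For example, the sample variance is unimodal for all unimodal parents exactly when $n\le3$.

The $k$th central moment kernel $\psi_k$ is the symmetric polynomial in $k$ variables whose expectation is the $k$th central moment. Heffernan (20) gave its explicit form. Following (14), let $\Xi_k$ denote the distribution of $\psi_k(X_1,\dots,X_k)$.

**Theorem D.2.** *For every unimodal $F$ and every $k\ge2$, $\Xi_k$ is unimodal with mode zero. If $F$ has a density, then $\Xi_k$ has a density $\xi_k$ such that $|y|^{1/k}\xi_k(y)$ is nondecreasing for $y<0$ and nonincreasing for $y>0$.*

*Proof.* A symmetric kernel is determined by its expectations under finitely supported distributions (21). Hence $\psi_k$ inherits from the central moment the identity $\psi_k(\lambda x_1+c,\dots,\lambda x_k+c)=\lambda^k\psi_k(x)$, which is Theorem B.3 of (14). Apply Theorem D.1 with $n=p=k$. If $F$ has a density, then $P(\psi_k(X)=0)=0$, so $W$ has a unimodal density $w$ with mode zero. A change of variables gives

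$$\xi_k(y)=\tfrac{k-1}{k}\,|y|^{-1/k}\,w\big(\operatorname{sgn}(y)|y|^{(k-1)/k}\big).\qquad\square$$

*Remark.* The estimators of (14) are motivated by orderliness, the monotonicity of $Q(\epsilon)+Q(1-\epsilon)$ on $(0,\frac12]$, where $Q$ is the quantile function. By Theorem D.2, $|\psi_k|$ has a convex quantile function under every unimodal parent, so its distribution is ordered.

The signed kernel need not be ordered. In terms of spacings, $\psi_3=(d_2-d_1)(2d_1+d_2)(d_1+2d_2)/6$. Under the parent $F_{0.1}$ above, $\Xi_3$ has support $[-\frac13,\frac13]$ and more than half of its mass at zero. So $Q(\epsilon)+Q(1-\epsilon)$ tends to zero at both ends of $(0,\frac12)$. Its integral, however, is the third central moment of $F_{0.1}$, which is positive.

### E. Congruence and tests of homogeneity

In the terminology of (11), $Z'$ is *at least as spread* as $Z$ if $Q_{Z'}(q)-Q_{Z'}(p)\ge Q_Z(q)-Q_Z(p)$ for all $0<p<q<1$. Every random variable is at least as spread as a constant.

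**Theorem E.1.** *Let $Z'$ be at least as spread as $Z$, and let $X_0\sim F$ be independent of both. Let $Y$ and $Y'$ be independent, identically distributed samples of size $n$ from the laws of $X_0+Z$ and $X_0+Z'$, respectively. If $F$ is unimodal, then $T(Y)\le_{st}T(Y')$ for every Schur statistic $T$.*

*Proof.* Take independent uniform variables $U_i$, independent of $X$, and put $\theta_i=Q_Z(U_i)$ and $\theta_i'=Q_{Z'}(U_i)$. Then $\theta\le_s\theta'$. Apply Theorem B.1 conditionally on the $U_i$. □

Thus adding any independent noise to a unimodal population moves every quantile of $T$ in the same direction. The same holds for every nonnegatively weighted average of those quantiles. This is congruence, for $\psi_2$ and for the kernels $\sum|x_i-\bar x|^p$ of every size and every order $p\ge1$. It applies along the convolution semigroup of any self-decomposable distribution, since all members of such a semigroup are unimodal (22).

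*Remark.* Bickel and Lehmann left open the choice between a trimmed standard deviation built on pairwise differences and one built on interquantile ranges, and Lee (14) favored the former. By the case $n=2$ of Theorem E.1, the population value of the former never decreases when independent noise is added to a unimodal parent. The latter can decrease.

Add normal noise of variance $s$ to the Pareto density $f(x)=\alpha x^{-\alpha-1}$, $x\ge1$. Uniformly on compact subsets of $(1,\infty)$, $F_s=F+sf'/2+o(s)$. Hence, uniformly for $p\in[\epsilon,1-\epsilon]$,

$$Q_s(p)=Q(p)+\frac{(\alpha+1)s}{2Q(p)}+o(s).$$

The correction is strictly decreasing in $p$. So, for $0<\epsilon<\frac12$, a small amount of noise strictly reduces $\int_{1/2}^{1-\epsilon}(Q(p)-Q(1-p))^2\,dp$.

Theorems B.1 and C.1 also apply directly to testing $\theta_1=\dots=\theta_n$ from $Y=X+\theta$. Consider a test that rejects when $T(Y)>C$, where $C$ is a constant or an independent variable whose law does not depend on $\theta$. Its power is nondecreasing in every gap between the ordered parameters if $F$ is unimodal and $T$ is a Schur statistic, or if $F$ is log-concave and $T$ is a spread statistic. In either case the test is unbiased.

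Scale problems are covered by taking logarithms. Suppose that $\sigma_iV_i$ is observed, where the $V_i$ are positive, independent and identically distributed. In terms of the logarithms $y_i$, Bartlett's statistic $\log(n^{-1}\sum e^{y_i})-\bar y$ and Hartley's statistic $y_{(n)}-y_{(1)}$ are Schur statistics. Both tests therefore have monotone power whenever $\log V_1$ is unimodal. Cochran's statistic $e^{y_{(n)}}/\sum e^{y_i}$ is a spread statistic, so his test has monotone power whenever $\log V_1$ is log-concave.

## Discussion

Log-concavity has served as the standard assumption in multivariate comparison theorems because a product of unimodal densities need not be Schur-concave. Integrating out a common location restores a weaker monotonicity, in the spacings, and Theorem A.1 shows that this is enough. Of the residual density and the statistic, one must respect majorization, while the other need only respect spread. Convex statistics therefore tolerate every unimodal error. If quasi-ranges and the other spread statistics are to be covered as well, the errors must be log-concave.

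The results have limits. The errors are real-valued and share one distribution. Means of replicated unimodal errors need not be unimodal, and the usual $F$ ratio is not a spread statistic, so the general analysis of variance is not covered. Theorem D.2 locates the mode of $\Xi_k$, but it does not establish the numerical bounds on the median reported in (14). Theorem E.1 does not apply to $\psi_k$ for $k\ge3$, since these kernels are not Schur statistics. It remains open whether the comparison with equal centers alone, without monotonicity between unequal centers, forces the errors to be unimodal.
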